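# A DIRECT PROOF OF CLARKE'S MULTIPLIER RULE FOR INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**1. Introduction. The rule and its earlier proofs.** We first recall the multiplier rule in question and the ways in which it has been reached. The problem is of Mayer type: minimize

$$\varphi(x(1)) \tag{1.1}$$

among the absolutely continuous functions $x:[0,1]\to R^n$ for which

$$x(0)\in C_0,\qquad x(1)\in C_1, \tag{1.2}$$

$$f(x(t),\dot x(t))\le 0\quad\text{a.e.} \tag{1.3}$$

For smooth $f$, the rule attaches to a solution $z$ a function $\lambda\ge0$, vanishing where the constraint is slack, such that $z$ satisfies the Euler equation of the integrand $\lambda f$. Valentine [**14**] obtained it, under a rank condition, by turning inequalities into equalities. Clarke [**3**, Theorem 1] proved it for locally Lipschitz $\varphi$, $f$ and closed $C_0$, $C_1$, in the form $(\dot p,p)\in\lambda\,\partial f(z,\dot z)$. He assumed that $z$ is a piecewise-smooth weak local minimum and that, where the constraint is active, every element of $\partial f(z,\dot z)$ has a nonzero velocity component.

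Clarke's proof approximates (1.3) by a sequence of convex differential inclusions and applies to each the Hamiltonian necessary conditions of [**2**]. It then passes to the limit in the adjoint arcs by weak compactness in $L^1$, and recovers $\lambda$ by measurable selection. Much more general nonsmooth constraints have been treated since [**6**; **7**; **12**], again by appeal to necessary conditions for control problems or differential inclusions, such as those of [**5**]. Ioffe [**11**] derives conditions of that kind by reduction to nonsmooth problems of Bolza. Mohammadi and Mordukhovich [**13**] give a short argument for velocity constraints that works in spaces of smooth arcs, but it assumes smooth data, convex constraint sets and metric subregularity.

We prove Clarke's theorem, under exactly his hypotheses, from one separation argument and the lemma of du Bois-Reymond. No other necessary condition is quoted. The proof needs no auxiliary problems, variational principle, weak limit of multipliers or selection theorem.

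The plan is as follows. If each corner of $z$ is counted twice, the active times together with their generalized gradients form a compact set, on which every piecewise-smooth variation $h$ with the same partition as $z$ defines a continuous function. Separation then gives a measure $\mu$ and a selection $(\alpha,\beta)$ of $\partial f(z,\dot z)$ such that

$$\lambda_0\,\zeta\cdot h(1)+\int(\alpha\cdot h+\beta\cdot\dot h)\,d\mu\ \ge\ 0 \tag{1.4}$$

whenever the endpoints of $h$ are tangent to $C_0$ and $C_1$. Here $\lambda_0\ge0$ and $\zeta\in\partial\varphi(z(1))$. Integration by parts yields $\beta\,d\mu=p\,dt$. Since $\beta\neq0$, the measure $\mu$ has a density, and this density is $\lambda$.

The ingredients are not new. The closest earlier work is that of Dubovitskii and Milyutin [**9**], to whom we owe the separation of cones of variations and the use of measures as multipliers for state constraints. Counting corners twice is a simple case of their closure in measure (see [**8**, § 2.1]). For the use of Clarke's tangent cone and directional derivative in abstract programming, see Hiriart-Urruty [**10**]. When the constraint involves the velocity, the Dubovitskii–Milyutin scheme ordinarily produces a multiplier in $(L^\infty)^*$, which must then be analysed; [**8**] discusses this for smooth data. Our observation is that in Clarke's setting (1.3) can be handled just like a state constraint, with the nonsmoothness absorbed into the compact set that carries the measure.

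The theorem is stated in § 2, illustrated in § 3 and proved in § 4.

**2. The multiplier rule.** Throughout, $\varphi:R^n\to R$ and $f:R^n\times R^n\to R$ are locally Lipschitz, and $C_0,C_1\subset R^n$ are closed. Absolutely continuous maps $[0,1]\to R^n$ are called *arcs*.

Let $g:R^m\to R$ be locally Lipschitz. Its *generalized gradient* $\partial g(y)$ is the convex hull of all limits of gradients $\nabla g(y_k)$ with $y_k\to y$. We use two basic facts about it (see [**1**, § 1], in particular Proposition 1.4, or [**4**, Chapter 2]):

(a) The set $\partial g(y)$ is nonempty, compact and convex. The multifunction $\partial g$ has closed graph and is bounded on bounded sets.

(b) The support function $g^\circ(y;w)=\max\{\xi\cdot w:\xi\in\partial g(y)\}$ equals the upper limit of $[g(y'+\delta w)-g(y')]/\delta$ as $y'\to y$ and $\delta\downarrow0$.

Because $g$ is locally Lipschitz, (b) gives

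$$\limsup_{k\to\infty}\ k\,[g(y_k+w_k/k)-g(y_k)]\le g^\circ(y;w)\qquad\text{if } y_k\to y,\ w_k\to w. \tag{2.1}$$

Let $C$ be a closed set with distance function $d_C$, and let $c\in C$. As in [**1**], the vectors *normal* to $C$ at $c$ are those of the closed convex cone generated by $\partial d_C(c)$, and the *tangent* vectors are those of its polar cone. By the bipolar theorem, a vector is normal exactly when its product with every tangent vector is nonpositive. Applying (2.1) to $d_C$, we find

$$k\,d_C(c+w/k)\to0\qquad\text{if } w \text{ is tangent to } C \text{ at } c. \tag{2.2}$$

An arc $z$ satisfying (1.2) and (1.3) is a *weak local minimum* if there is an $\epsilon>0$ such that $\varphi(x(1))\ge\varphi(z(1))$ for every arc $x$ that satisfies (1.2), (1.3) and $|x-z|<\epsilon$, $|\dot x-\dot z|<\epsilon$ a.e. It is *piecewise-smooth* if it is $C^1$ on each closed interval of some finite partition of $[0,1]$.

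*Definition.* The multifunction $\partial f$ is *regular* along a piecewise-smooth arc $z$ if, for each $t$ and each one-sided derivative $v$ of $z$ at $t$,

$$f(z(t),v)=0\ \text{ and }\ (a,b)\in\partial f(z(t),v)\quad\text{imply}\quad b\ne0. \tag{2.3}$$

THEOREM 1 (Clarke). *Suppose that $z$ is a piecewise-smooth weak local minimum for* (1.1)–(1.3) *and that $\partial f$ is regular along $z$. Then one can find an arc $p$, a measurable function $\lambda:[0,1]\to R$, a number $\lambda_0\in\{0,1\}$ and a vector $\zeta\in\partial\varphi(z(1))$ with the following properties:*

(2.4) $(\dot p(t),p(t))\in\lambda(t)\,\partial f(z(t),\dot z(t))$ *a.e.;*

(2.5) $\lambda\ge0$, *and $\lambda(t)=0$ wherever $f(z(t),\dot z(t))<0$;*

(2.6) *the vectors $p(0)$ and $-p(1)-\lambda_0\zeta$ are normal to $C_0$ at $z(0)$ and to $C_1$ at $z(1)$ respectively;*

(2.7) $|p(t)|+\lambda_0>0$ *for every $t$.*

*Remark* 1. Our proof compares $z$ only with arcs that are piecewise-smooth for the same partition, so minimality within that class is enough.

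*Remark* 2. Several constraints $f_i\le0$ are covered by taking $f=\max_i f_i$. The resulting rules are Corollaries 1 and 2 of [**3**].

**3. Examples—two ways for the measure to be singular.** The following examples show what is needed to pass from (1.4) to the theorem. They are not used in its proof.

First, the variations must be allowed corners. Let $e_1,e_2$ be the standard basis of $R^2$, and take

$$\varphi(x)=-x_2,\qquad f(x,v)=\max(|v_1|,|v_2|)-1,\qquad C_0=\{0\},\qquad C_1=R^2.$$

The arc leaving the origin with velocity $e_1+e_2$ and switching to $-e_1+e_2$ at $t=1/2$ is optimal. Along it, $\partial f$ is first $\{0\}\times\operatorname{co}\{e_1,e_2\}$ and then $\{0\}\times\operatorname{co}\{-e_1,e_2\}$. Thus $\partial f$ is regular, and the theorem holds with $p\equiv e_2$ and $\lambda\equiv\lambda_0=1$. If only $C^1$ variations were tested, (1.4) would also be satisfied by $\lambda_0=0$ and two equal point masses on the two sides of the corner, carrying $\beta=e_1$ and $\beta=-e_1$. Letting $\dot h$ jump at $1/2$ prevents this cancellation.

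Second, regularity cannot be dropped. Take $n=1$, $\varphi(x)=x$, $f(x,v)=-x$ and $C_0=C_1=R$. The arc $z\equiv0$ is optimal, and $(\alpha,\beta)=(-1,0)$. Now (1.4) says that $\int h\,d\mu=\lambda_0h(1)$ for all $h$, so $\mu$ is a point mass at $t=1$. The conclusion of the theorem fails, since (2.4) forces $p\equiv0$ and (2.6) then forces $\lambda_0=0$.

**4. Proof of Theorem 1.** Fix a partition for $z$, and let $T$ be the *disjoint* union of its closed intervals, so that each interior partition point occurs twice. This is a compact space carrying Lebesgue measure $dt$, and we regard functions on $[0,1]$ as functions on $T$. Let $X$ be the space of arcs that are $C^1$ on each of these intervals. The derivatives of such arcs are precisely the continuous maps $T\to R^n$. Let $H$ be the convex cone of those $h\in X$ for which $h(i)$ is tangent to $C_i$ at $z(i)$, $i=0,1$.

Write $y(t)=(z(t),\dot z(t))$. By continuity, $f(y(t))\le0$ on all of $T$. Put

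$$A=\{t\in T: f(y(t))=0\},\qquad G=\{(t,a,b): t\in A,\ (a,b)\in\partial f(y(t))\}.$$

The set $G$, which may be empty, is compact by (a). Regularity says that $b\ne0$ on $G$. Let $\Gamma$ be the disjoint union of $\partial\varphi(z(1))$ and $G$, and define a linear map $L:X\to C(\Gamma)$ by

$$Lh(\xi)=\xi\cdot h(1)\ \text{ on }\partial\varphi(z(1)),\qquad Lh(t,a,b)=a\cdot h(t)+b\cdot\dot h(t)\ \text{ on } G.$$

LEMMA 1. *There is no $h\in H$ for which $Lh$ is negative everywhere on $\Gamma$.*

*Proof.* Suppose there is such an $h$. By (2.2) there are vectors $q_{ik}\to0$ with $z(i)+(h(i)+q_{ik})/k\in C_i$ for $i=0,1$. Set

$$h_k(t)=h(t)+(1-t)q_{0k}+tq_{1k},\qquad x_k=z+h_k/k.$$

Then $x_k$ satisfies (1.2), and $(h_k,\dot h_k)\to(h,\dot h)$ uniformly on $T$. Since $\varphi^\circ(z(1);h(1))<0$, (2.1) gives $\varphi(x_k(1))<\varphi(z(1))$ for large $k$. As $z$ is a weak local minimum, $x_k$ must violate (1.3) for large $k$. So there are points $t_k\in T$ with

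$$f(y(t_k)+w_k/k)>0\ge f(y(t_k)),\qquad\text{where } w_k=(h_k(t_k),\dot h_k(t_k)). \tag{4.1}$$

Along a subsequence, $t_k\to t$ in $T$ and $w_k\to w=(h(t),\dot h(t))$. Passing to the limit in (4.1) shows that $t\in A$, while (4.1) and (2.1) give $f^\circ(y(t);w)\ge0$. Hence $Lh\ge0$ at some point of $G$, a contradiction. ∎

LEMMA 2. *There exist $\lambda_0\ge0$, $\zeta\in\partial\varphi(z(1))$, a nonnegative Borel measure $\mu$ on $T$ concentrated on $A$, and bounded Borel maps $\alpha,\beta:T\to R^n$ such that $\lambda_0+\mu(T)=1$ and*

$$(\alpha(t),\beta(t))\in\partial f(y(t))\qquad\mu\text{-a.e.}, \tag{4.2}$$

$$\lambda_0\,\zeta\cdot h(1)+\int_T(\alpha\cdot h+\beta\cdot\dot h)\,d\mu\ge0\qquad\text{for all } h\in H. \tag{4.3}$$

*Proof.* By Lemma 1, the convex cone $L(H)$ misses the open convex cone of negative functions in $C(\Gamma)$. Some nonzero continuous linear functional is therefore nonnegative on the first cone and nonpositive on the second. By the Riesz representation theorem, a positive multiple of it is a probability measure $m$ on $\Gamma$. Thus

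$$\int_\Gamma Lh\,dm\ge0\qquad\text{for all } h\in H. \tag{4.4}$$

Put $\lambda_0=m(\partial\varphi(z(1)))$. Since $\partial\varphi(z(1))$ is nonempty, compact and convex, it contains a point $\zeta$ with $\int_{\partial\varphi(z(1))}\xi\,dm=\lambda_0\zeta$.

For a Borel set $E\subset T$, let $G_E$ be the part of $G$ where $t\in E$, and put $\mu(E)=m(G_E)$. The vector measure $E\mapsto\int_{G_E}(a,b)\,dm$ is dominated by a multiple of $\mu$, so it has a bounded Borel density $(\alpha,\beta)$ with respect to $\mu$. In this notation, (4.4) is (4.3).

It remains to check (4.2). For $w\in R^{2n}$, the function $t\mapsto f^\circ(y(t);w)$ is bounded and upper semicontinuous by (a), and for every $E$ we have

$$\int_E(\alpha,\beta)\cdot w\,d\mu=\int_{G_E}(a,b)\cdot w\,dm\le\int_E f^\circ(y(t);w)\,d\mu.$$

Hence, outside one $\mu$-null set, $(\alpha(t),\beta(t))\cdot w\le f^\circ(y(t);w)$ for all rational $w$, and so for all $w$. As $\partial f(y(t))$ is compact and convex, this is (4.2). ∎

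The next lemma is the classical argument of du Bois-Reymond, applied to a measure.

LEMMA 3. *We have $d\mu=\lambda\,dt$ for an integrable function $\lambda\ge0$, and there is an arc $p$ with $(\dot p,p)=\lambda(\alpha,\beta)$ a.e.*

*Proof.* Define the bounded Borel function $P(s)=\int_{\{t\le s\}}\alpha\,d\mu$. Let $h\in X$ vanish at $0$ and $1$. Then $\pm h\in H$, so equality holds in (4.3). Substituting $h(t)=-\int_t^1\dot h(s)\,ds$ and using Fubini's theorem, we obtain

$$\int_T\dot h\cdot d\nu=0,\qquad\text{where } d\nu=\beta\,d\mu-P\,dt.$$

For any continuous $u:T\to R^n$, the function $u-\int_Tu\,dt$ is the derivative of such an $h$. Therefore $\int_Tu\cdot d\nu=c\cdot\int_Tu\,dt$ with $c=\nu(T)$, which means that $d\nu=c\,dt$. Setting $p=c+P$, we have

$$\beta\,d\mu=p\,dt,\qquad\text{and hence}\qquad|\beta|\,d\mu=|p|\,dt. \tag{4.5}$$

By (4.2) and regularity, $|\beta|>0$ $\mu$-a.e. So $\mu$ vanishes on Lebesgue-null sets and has a density $\lambda\ge 0$. Now (4.5) reads $p=\lambda\beta$ a.e., and the definition of $p$ reads $p(s)=c+\int_0^s\lambda\alpha\,dt$. ∎

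We can now verify the conclusions of the theorem. Since $\mu$ is concentrated on $A$, we may take $\lambda$ to be zero off $A$ and at the partition points. It is then a function on $[0,1]$ satisfying (2.5). The inclusion (4.2) holds at Lebesgue-almost every point where $\lambda>0$, so Lemma 3 gives (2.4).

The integral in (4.3) equals $\int_0^1(\dot p\cdot h+p\cdot\dot h)\,dt$. Consequently

$$(p(1)+\lambda_0\zeta)\cdot h(1)-p(0)\cdot h(0)\ge0\qquad\text{for all } h\in H.$$

Taking $h(t)=(1-t)w$ with $w$ tangent to $C_0$ at $z(0)$, and then $h(t)=tw$ with $w$ tangent to $C_1$ at $z(1)$, we obtain (2.6).

The ratio $|a|/|b|$ is bounded on the compact set $G$, say by $N$, so $|\dot p|\le N|p|$ a.e. If $p$ vanishes at one point, then $p\equiv0$ by Gronwall's inequality. In that case $\mu=0$ by (4.5), and so $\lambda_0=1$. This proves (2.7).

Finally, if $\lambda_0>0$, we divide $p$, $\lambda$ and $\lambda_0$ by $\lambda_0$. Theorem 1 is proved. ∎

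*Remark.* At the end of [**3**], $f(t,y)$ is allowed to depend measurably on $t$. It remains locally Lipschitz in $y=(x,v)$, and its generalized gradient $\partial f(t,y)$ in $y$ is assumed upper semicontinuous in $(t,y)$. Put $r(t)=f(t,y(t))$. Our proof extends to this case provided that regularity is required at every $t\in T$ that is a limit of points $t_k$ with $r(t_k)\to0$. When $f$ is continuous in $t$, these are just the active points.

To see this, let $\gamma(t)=(t,\max\{r(t),-1\})$, let $\theta$ be the image of Lebesgue measure under $\gamma$, and let $T'\subset T\times[-1,0]$ be the support of $\theta$. Replace $T$, $dt$ and $A$ by $T'$, $\theta$ and $T'\cap(T\times\{0\})$. Let $X$ consist of the arcs with $\dot h=u\circ\gamma$ a.e. for some continuous $u$ on $T'$, and identify $\dot h$ with $u$. Again $G$ is compact and $b\ne0$ on $G$.

In Lemma 1 the constraint is violated on a set of positive measure, so $t_k$ can be chosen with $\gamma(t_k)\in T'$ and $\dot h(t_k)=u(\gamma(t_k))$. Lebourg's mean value theorem [**4**, Theorem 2.3.7] gives

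$$0<f(t_k,y(t_k)+w_k/k)=r(t_k)+\xi_k\cdot w_k/k,$$

where $\xi_k\in\partial f(t_k,y_k')$ for some $y_k'$ between $y(t_k)$ and $y(t_k)+w_k/k$. The $\xi_k$ are bounded and $r(t_k)\le0$, so $r(t_k)\to0$ and $\xi_k\cdot w_k>0$. Any cluster point of $(\gamma(t_k),\xi_k)$ is then a point of $G$ at which $Lh\ge0$. The rest of the proof is unchanged, and the multiplier is $\lambda\circ\gamma$.

Regularity at the active points alone would not suffice for measurable $f$. In the second example of § 3, replace $f$ by $-x-c(t)$, where $c(t)=1-t$ for $t<1$ and $c(1)=1$. Then $z\equiv0$ is still optimal and no point is active, yet (2.4)–(2.7) cannot hold.
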